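\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{mdframed}

\newtheorem{proposition}{Proposition}
\newtheorem*{lemma}{Lemma}
\newtheorem*{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem*{definition}{Definition}
\newenvironment{examplebox}[1]
{\begin{mdframed}[linewidth=1pt,frametitle={#1}]}{\end{mdframed}}

\begin{document}

\title{A Short Proof of the Properties of the Global Market Maker}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Global Market Maker (GMM) of Bagnulo, Hernando-Veciana and Smyrniotis pays the smaller of two constant product quotes, one computed from the pool's own reserves and one from the reserves of all pools. For two-asset pools without fees, they show that the GMM admits no arbitrage, that with rebalancing it serves traders at least as well as constant product pools do after balanced arbitrage, that it strictly lowers the profit of elementary sandwich attacks, and that it lowers impermanent losses in a two-pool benchmark. We derive all of this, exact formulas included, from the mediant inequality and the inequality between the arithmetic and geometric means. The impermanent loss formula holds in the scenario that those authors compute, in which an insider sends two successively optimal orders. We show that it fails if the insider can split orders freely.

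\medskip
\noindent{\bf Keywords:} Automated Market Makers (AMMs), Global Market Maker, Arbitrage, Rebalancing, Sandwich Attacks, Impermanent Loss.
\end{abstract}

\section{Introduction}

Much of the trading on public blockchains goes through Automated Market Makers (AMMs), programs that hold reserves of two assets and price each order by a formula. The standard formula is the Constant Product Market Maker (CPMM), which keeps the product of the two reserves fixed. A CPMM looks only at its own pool. When liquidity is spread over several pools, their prices drift apart and arbitrageurs collect the difference. Each pool is also shallower than the market, which helps an attacker who trades just before and just after a victim.

\citet{BHS}, henceforth BHS, respond with the Global Market Maker (GMM). It evaluates the CPMM formula at the pool's reserves and at the aggregate reserves, and pays the smaller amount. Their main result is spread over their Propositions 3--8. For two or more pools with positive reserves and no fees, it says the following.
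\begin{enumerate}
\item[(i)] The GMM admits no strictly profitable arbitrage and cannot be exploited.
\item[(ii)] A trader who uses the best pool does at least as well as under the CPMM after balanced arbitrage, except under an explicit condition. A rebalancing step removes the exception without making the GMM exploitable.
\item[(iii)] Every elementary sandwich attack earns strictly less than under the CPMM. Its profit has a closed form when the attacked pool starts at the aggregate ratio of reserves.
\item[(iv)] If two pools start at the same price and an insider sends two successively optimal orders, the larger pool bears the CPMM's impermanent loss and the other bears an explicit smaller one.
\end{enumerate}

In this paper we give a shorter proof. Our first observation concerns the two quotes. A GMM pool pays its own CPMM quote exactly when that quote is no better for the trader than the price implied by the \emph{other} pools. A round trip in one pool at that pool's own quotes therefore cannot make money, whereas a CPMM sandwich always does. This gives the strict inequality in (iii) and also identifies the quote that yields the closed form. There is no need to sort swaps into divergent, convergent and overshooting ones, or to compare nested minima.

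Our second observation is that, in units in which the relevant price is one, (ii) and (iv) are statements about means. Arbitrage replaces the two reserves of a pool by their geometric mean, and rebalancing replaces them by their arithmetic mean. This removes the case analyses behind (ii). The insider takes a geometric mean twice, first of one pool and then of the aggregate. This removes the first-order conditions and the quadratic equation behind (iv). For (i), the argument of BHS is already as short as we know how to make it, and we keep it.

One point of interpretation matters. BHS introduce the insider in (iv) as maximizing the value of a final position, but their proof optimizes two orders one after the other. We prove the statement in the latter form. For an insider free to send any number of orders the formula is false, and we give the sharp bound that holds in its place.

Section~\ref{sec:lit} reviews earlier work. Section~\ref{sec:cpmm} collects what is needed about the CPMM, and Section~\ref{sec:gmm} introduces the GMM and our only lemma. Section~\ref{sec:prop} proves (i)--(iv), and Section~\ref{sec:con} concludes. Propositions are numbered as in BHS. We also prove their Propositions 1 and 2, and no proof relies on an outside result.

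\section{Literature Review}
\label{sec:lit}

The closest work is BHS, and we know of no other proof of its results. The algorithms, definitions and formulas below are theirs. So are three ingredients of the proofs: reversing an order in Proposition~\ref{p:necessary}, following the aggregate product in Proposition~\ref{p:arb}, and the inequality of the means, which appears in another form as the last step of their proof of Proposition~\ref{p:reb}.

A second strand studies AMMs through their invariants. \citet{Lee} shows in general that an increasing invariant rules out arbitrage, and traces the idea to Buterin. \citet{Uniswap} compute the value of a constant product pool at a given price. \citet{AC} and \citet{Geometry} treat such values as minima of a linear function over a convex set of reserves, and the latter also study intersections of these sets. Our treatment of impermanent losses is an elementary instance of that viewpoint.

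A third strand concerns attacks and defenses. \citet{KDC} bound sandwich profits for constant function market makers, and \citet{Macpherson} relates the profitability of sandwiches to convexity. \citet{DH} prove that direct transfers between pools can remove arbitrage while raising the invariant of some pools and lowering that of none. They study the existence and optimal choice of such transfers. We need the effect of one particular transfer rule on a trader's payment.

\section{The Benchmark: The Constant Product Market Maker (CPMM)}
\label{sec:cpmm}

There are two assets, $X$ and $Y$. Reserves are strictly positive and there are no fees. We describe orders that send $X$; for orders that send $Y$, exchange the assets.

A CPMM with reserves $(a,b)$ answers an order $\Delta>0$ by paying
\[
C(\Delta;a,b)=\frac{b\,\Delta}{a+\Delta}
\]
units of $Y$. For any payment $0<w<b$,
\begin{equation}
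(a+\Delta)(b-w)\ge ab
\iff w\le C(\Delta;a,b)
\iff \frac{w}{b-w}\le\frac{\Delta}{a},
\label{e:cpmm}
\end{equation}
and the same equivalences hold with equalities.

Every rule in this paper is unaffected by a change in the unit of either asset, so we may take any one price of interest to be one. At that price a pool $(a,b)$ is worth $a+b$, and
\begin{equation}
(a+b)^2=4ab+(b-a)^2.
\label{e:means}
\end{equation}
In particular, a pool whose product is at least $s^2$, with $s>0$, is worth at least $2s$, with equality only at $(s,s)$.

In an \emph{elementary sandwich attack} on a pool $(x_i,y_i)$, the attacker sends $f>0$ units of $X$ and receives $h$ units of $Y$. The victim then sends $\Delta>0$ units of $X$ and receives $v$. Finally the attacker sends back $h$ and receives $R$ units of $X$, for a profit of $R-f$. Write
\[
T=f+\Delta,\qquad A=1+\frac{f}{x_i},\qquad B=1+\frac{T}{x_i}.
\]

\begin{proposition}
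\label{p:cpmm}
If none of the three swaps lowers the product of the pool's reserves, the profit is at most
\[
\pi_{CPMM}=\left(\frac{B^2}{AB-\Delta/x_i}-1\right)f>0.
\]
Equality holds if and only if all three swaps keep the product fixed, as they do under the CPMM.
\end{proposition}

\begin{proof}
Let $u_1=y_i-h$ and $u_2=u_1-v$. Applying \eqref{e:cpmm} to each swap gives
\[
\frac{h}{u_1}\le\frac{f}{x_i},\qquad
\frac{u_1}{u_2}\le\frac{B}{A},\qquad
R\le\frac{Bx_i}{1+u_2/h},
\]
each with equality exactly when that swap keeps the product fixed. The first two give $u_2/h\ge Ax_i/(Bf)$, so $R\le B^2f/(A+Bf/x_i)$, with equality exactly when all three are equalities. The denominator equals $AB-\Delta/x_i$, which is less than $B^2$.
\end{proof}

Now suppose that a pool starts with ratio of reserves $y_i/x_i=p_0$ and that the market price of $X$ moves to $p\ne p_0$. The pool's \emph{impermanent loss} is $IL_i=1-V_i/V_i^0$, where $V_i$ and $V_i^0$ are the values at price $p$ of its final and initial reserves. Put $q=\sqrt{p/p_0}$. In units with $p=1$ the pool starts at $(sq,s/q)$ for some $s>0$. A CPMM traded to the new price ends at $(s,s)$, so its loss is
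\[
IL_{CPMM}=1-\frac{2}{q+1/q}.
\]

\section{The Analysis of Global Market Makers}
\label{sec:gmm}

There are finitely many pools $(x_i,y_i)$, at least two. Let $(x,y)$ be their sum, $r=y/x$ the aggregate ratio, and $(x_{-i},y_{-i})=(x-x_i,y-y_i)$. A \emph{global algorithm} is a rule, common to all pools, that sets the payment from the order, the pool's own reserves and the reserves of the others. It changes only the pool that receives the order, and keeps its reserves positive. For an order $\Delta$ sent to pool $i$, the \emph{local quote} and the \emph{global quote} are
\[
C_i=C(\Delta;x_i,y_i)\qquad\text{and}\qquad N=C(\Delta;x,y).
\]

\begin{definition}
An algorithm is \emph{exploitable} if two orders sent to one pool can leave it with no more of either asset and less of one. The other pools may change arbitrarily between the two orders.
\end{definition}

\begin{definition}
An algorithm is \emph{trade preserving} if, for all reserves and orders, once strictly profitable arbitrage is exhausted its best pool pays at least as much as the best pool would under the CPMM.\footnote{The comparison has to be weak, since the GMM and the CPMM pay the same when all ratios coincide.}
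\end{definition}

As in BHS, arbitrage among CPMMs is taken to be \emph{balanced}: it keeps each pool's product and brings each ratio to $r$. BHS call an algorithm \emph{natural} if it meets two requirements. We need only the one that excludes strictly profitable arbitrage when all pools have the same ratio.

\begin{proposition}
\label{p:necessary}
A natural global algorithm that is trade preserving and not exploitable never pays more than the local quote.
\end{proposition}

\begin{proof}
Otherwise some order of $X$ takes a pool from $(a,b)$ to $(a',b')$ with $a'b'<ab$. Make every other pool equal to $(a',b')$ as well. There is then no arbitrage and all pools quote alike, so trade preservation makes each pay at least its local quote. Sending $b-b'$ units of $Y$ leaves our pool with $b$ units of $Y$ and at most $a'b'/b<a$ units of $X$. The algorithm is therefore exploitable.
\end{proof}

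This is the reason for capping the global quote at the local one.

\begin{definition}
The \emph{Global Market Maker} (GMM) pays $\min\{C_i,N\}$. We call a GMM swap \emph{local} if it pays $C_i$, that is, if it keeps $x_iy_i$ fixed.
\end{definition}

\begin{lemma}
\leavevmode
\begin{enumerate}
\item[(a)] A move of pool $i$ to new positive reserves is a GMM swap if and only if it lowers neither $x_iy_i$ nor $xy$ and keeps at least one of them fixed.
\item[(b)] An order of $\Delta$ units of $X$ is local if and only if $C_i\le\rho\Delta$, where $\rho=y_{-i}/x_{-i}$. For orders of $Y$, replace $\rho$ by $1/\rho$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) A move that fixes either product raises one reserve and lowers the other, so it is an order with some payment $w$. By \eqref{e:cpmm}, the conditions say that $w\le C_i$ and $w\le N$ with at least one equality.

(b) The fraction
\[
\frac{N}{\Delta}=\frac{y_i+y_{-i}}{(x_i+\Delta)+x_{-i}}
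\]
is the mediant of $C_i/\Delta=y_i/(x_i+\Delta)$ and $\rho=y_{-i}/x_{-i}$, that is, their average weighted by the denominators. Hence $C_i\le N$ if and only if $C_i/\Delta\le\rho$.
\end{proof}

In particular, a pool's product never falls, and it rises whenever $N<C_i$. This is Corollary 1 of BHS.

\section{Properties of the GMM}
\label{sec:prop}

We now prove the four parts of the main result in turn.

\subsection{Arbitrage}

A \emph{strictly profitable arbitrage} is a finite sequence of orders that leaves its sender with no less of either asset and more of one.

\begin{proposition}
\label{p:arb}
The GMM admits no strictly profitable arbitrage and is not exploitable.
\end{proposition}

\begin{proof}
An arbitrage would lower $xy$, and exploiting pool $i$ would lower $x_iy_i$. Part (a) of the Lemma excludes both.
\end{proof}

To see how traders fare, fix an order $\Delta$ and let $M$ be the best CPMM payment after balanced arbitrage. Choose units with $r=1$, so that $x=y$. A pool $(s,s)$ has local quote
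\[
D(s)=\frac{\Delta}{1+\Delta/s},
\]
which is strictly increasing in $s$. Balanced arbitrage replaces both reserves of pool $j$ by $\sqrt{x_jy_j}$. With $g=\max_j\sqrt{x_jy_j}<x$, we get\footnote{In arbitrary units, $M=r\Delta\big/\big(1+\Delta/\sqrt{\max_jx_jy_j/r}\big)$.}
\begin{equation}
M=D(g)<D(x)=N.
\label{e:MN}
\end{equation}

\begin{proposition}
\label{p:traders}
The best GMM payment is strictly less than $M$ if and only if
\begin{equation}
C_i<N\quad\text{and}\quad C_i<M\qquad\text{for every } i.
\label{e:cond}
\end{equation}
\end{proposition}

\begin{proof}
By \eqref{e:MN}, $\min\{C_i,N\}<M$ is equivalent to $C_i<M$, which already implies $C_i<N$.
\end{proof}

\subsection{The GMM with Rebalancing}

When \eqref{e:cond} holds, BHS let the deepest pool trade with the others before it serves the order.

\begin{definition}
The \emph{GMM with rebalancing} adds one step when an order of $X$ satisfies \eqref{e:cond} and is sent to a pool $l$ with the largest product. While $y_l/x_l<r$, pool $l$ picks a pool $j$ with the highest current ratio, sends it\footnote{The displayed definition in BHS has the signs of both differences reversed, which would make $t$ negative. We use the signs in their proof.}
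\[
t=\frac{1}{2r}\min\{rx_l-y_l,\;y_j-rx_j\}
\]
units of $X$, and receives $\min\{C(t;x_j,y_j),rt\}$ units of $Y$. The GMM then prices the order at the updated reserves.
\end{definition}

\begin{proposition}
\label{p:reb}
Rebalancing ends after finitely many transfers and lowers no pool's product. The best payment of the GMM with rebalancing is at least $M$, and it exceeds $M$ when \eqref{e:cond} holds.
\end{proposition}

\begin{proof}
If \eqref{e:cond} fails, nothing is transferred and Proposition~\ref{p:traders} applies. So assume \eqref{e:cond} and take $r=1$. Then $y_l<x_l$, since otherwise $x_l\le g\le y_l$ would give $C_l\ge D(g)=M$. Let $m=(x_l+y_l)/2$, so that $m>g$.

The gaps $d_k=y_k-x_k$ sum to zero. While $d_l<0$, the chosen pool thus has $d_j>0$, and $2t=\min\{-d_l,d_j\}$. As $x_j+t\le y_j$, we have $C(t;x_j,y_j)\ge t$, so the exchange is one for one. It keeps every sum $x_k+y_k$, shrinks the two gaps, and closes one of them for good. By \eqref{e:means} no product falls, and the loop ends with pool $l$ at $(m,m)$. That pool pays $\min\{D(m),D(x)\}>D(g)=M$.
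\end{proof}

Transfers leave $(x,y)$ unchanged and lower no pool's product, so the proof of Proposition~\ref{p:arb} still applies.

\begin{corollary}
The GMM with rebalancing is trade preserving (under balanced arbitrage), is not exploitable, and admits no strictly profitable arbitrage.
\end{corollary}

\begin{examplebox}{Toy example - Part 1: Two means}
Take pools $(16,9)$ and $(1,8)$ and an order $\Delta=36$. Under the GMM they pay $6.23$ and $7.78$. Balanced arbitrage would take the first pool to its geometric mean, $(12,12)$, where it pays $M=9$. Rebalancing takes it to its arithmetic mean, $(12.5,12.5)$, where it pays $9.28$.
\end{examplebox}

\subsection{MEV Sandwich Attacks}

Sandwich attacks are a common source of maximal extractable value (MEV). We return to the GMM without rebalancing and to the notation of Section~\ref{sec:cpmm}. The attack touches only pool $i$, so $\rho$ is the same for all three swaps.

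\begin{proposition}
\label{p:mev}
For any initial reserves, an elementary sandwich attack earns strictly less under the GMM than under the CPMM.
\end{proposition}

\begin{proof}
Suppose that all three swaps were local. Part (b) of the Lemma would give $R\le h/\rho\le f$, while Proposition~\ref{p:cpmm} would give $R>f$. So some swap is not local. Since no swap lowers the pool's product, Proposition~\ref{p:cpmm} gives a profit strictly below $\pi_{CPMM}$.
\end{proof}

\begin{proposition}
\label{p:formula}
If initially $y_i/x_i=r$, the profit of the attack under the GMM is
\[
\left(\frac{(1+T/x)\,B}{AB-\Delta/x}-1\right)f.
\]
\end{proposition}

\begin{proof}
Here $\rho=y_i/x_i$, which exceeds both $y_i/(x_i+f)$ and $(y_i-h)/(x_i+T)$. The first two swaps are therefore local, giving $h=rf/A$ and $v=r\Delta/(AB)$. By the previous proof the third is not, so it is paid the global quote:
\[
R=\frac{(x+T)\,h}{rx-v}=\frac{(1+T/x)\,B}{AB-\Delta/x}\,f.\qedhere
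\]
\end{proof}

\begin{examplebox}{Toy example - Part 2: A sandwich}
Take two pools $(100,100)$ and $f=\Delta=25$, so that $\rho=1$ and $h=20$. The local quote for returning these $20$ units is $34.62$, and a CPMM attacker earns $9.62$. That quote beats the other pool's price of one, so the GMM pays the global quote, $26.79$, and the attacker earns $1.79$.
\end{examplebox}

\subsection{Impermanent Losses}

Let all pools start at ratio $p_0$, let the new price be $p\ne p_0$, and recall that $q=\sqrt{p/p_0}$. In the \emph{two-order benchmark} there are two pools, with $\alpha=x_2/x\le1/2$. An insider who values $X$ at $p$ sends the most profitable single order, choosing pool 1 in a tie, and then the most profitable single order that remains. These are the two problems solved by BHS for their ideal benchmark. Put $c=(1-\alpha)/\alpha$.

\begin{proposition}
\label{p:il}
After any sequence of GMM swaps, $IL_i\le IL_{CPMM}$ for every pool. In the two-order benchmark, $IL_1=IL_{CPMM}$ and
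\begin{equation}
IL_2=1-2\,\frac{\sqrt{(c+q)(c+1/q)}-c}{q+1/q}<IL_{CPMM}.
\label{e:il}
\end{equation}
\end{proposition}

\begin{proof}
Take $p=1$. By part (a) of the Lemma and \eqref{e:means}, a pool that starts at $(sq,s/q)$ is always worth at least $2s$, with equality only at $(s,s)$. This proves the first claim.

In the benchmark, scale both units so that $s=c$ for pool 1 and $s=1$ for pool 2. The insider gains the value that the pools lose. Since $c\ge1$, the first order can do no better than to move pool 1 to $(c,c)$. That move changes the aggregate product from $(c+1)^2$ to $G^2$, where $G=\sqrt{(c+q)(c+1/q)}$, and
\begin{equation}
G^2=(c+1)^2+c\,(q+1/q-2)>(c+1)^2.
\label{e:G}
\end{equation}
By the Lemma the move is a GMM swap, so it is the first order.

Likewise, the second order can do no better than to move the aggregate to $(G,G)$. Pool 1 has no more value to lose, so this means moving pool 2 to $(G-c,G-c)$. By \eqref{e:G}, $G-c>1$, and so this move is also a GMM swap. The final values are $2c$ and $2(G-c)>2$, against initial values $c(q+1/q)$ and $q+1/q$.
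\end{proof}

\begin{examplebox}{Toy example - Part 3: Impermanent losses}
Take two equal pools and let the price quadruple, so that $c=1$, $q=2$ and $G=\sqrt{4.5}$. In the two-order benchmark, pool 1 loses $20\%$, as a CPMM would, and pool 2 loses $10.3\%$.
\end{examplebox}

The restriction on the insider cannot be dropped. Let the insider repeat the two-order routine $K$ times, aiming in round $k$ at the price $p_0(p/p_0)^{k/K}$ and starting with whichever pool is then larger. Each round ends with both pools at the target ratio. By \eqref{e:G} and $4c\le(c+1)^2$, it multiplies the aggregate product by at most
\[
1+\tfrac14\left(q^{1/K}+q^{-1/K}-2\right)=1+O(K^{-2}).
\]
The factor over all $K$ rounds tends to one, so the total final value of the pools tends to its CPMM level. Neither pool can fall below its own CPMM level, and therefore both losses tend to $IL_{CPMM}$.

For large $K$, this insider earns strictly more than in the two-order benchmark. Thus \eqref{e:il} does not describe an unrestricted insider and, contrary to a remark in BHS, it is not an upper bound when there are intermediate trades. The first claim of Proposition~\ref{p:il} is the sharp bound in that case.

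\section{Conclusion}
\label{sec:con}

A GMM swap lowers neither the pool's product nor the aggregate product, and this excludes arbitrage and exploitation. Comparing the local quote with the price of the other pools then settles sandwich attacks. Comparing arithmetic and geometric means settles the trader's terms under balanced arbitrage, as well as impermanent losses.

We have not revisited the empirical evaluation or the implementation in BHS, and the model has no fees or transaction costs. The last argument shows why such costs matter. With two pools and free orders, an insider can erode almost all of the GMM's saving in impermanent losses. How much of it survives a fixed cost per order is a natural next question.

\end{document}
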